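\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\X}{\bs{X}}
\newcommand{\Z}{\bs{Z}}
\newcommand{\K}{\bs{K}}
\newcommand{\I}{\bs{I}}
\newcommand{\y}{\bs{y}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bF}{\bs{F}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bL}{\bs{L}}
\newcommand{\bM}{\bs{M}}
\newcommand{\bT}{\bs{T}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bv}{\bs{v}}
\newcommand{\zero}{\bs{0}}
\newcommand{\Om}{\bs{\Omega}}
\newcommand{\Ph}{\bs{\Phi}}
\newcommand{\Ga}{\bs{\Gamma}}
\newcommand{\De}{\bs{\Delta}}
\newcommand{\bXi}{\bs{\Xi}}
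\newcommand{\be}{\bs{\beta}}
\newcommand{\BL}{\hat{\be}_{BL}}
\newcommand{\GR}{\hat{\be}_{GR}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\MN}{\mathcal{N}}
\newcommand{\MS}{\mathcal{S}}
\newcommand{\ML}{\mathcal{L}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\BRM}{\mathrm{BRM}}

\title{\Large\textbf{A short proof of the equality criterion for Bayes linear estimators in the general linear model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayes linear estimate is determined by a linear relation between the estimate and its own residual.
We use this fact to give a short proof of Mukasa's necessary and sufficient conditions for two Bayes linear estimators to be identical.
The proof substitutes one estimate into the relation for the other, and requires no calculation with inverse matrices.
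The same substitution identifies the observations at which the two estimates agree, and it extends to singular covariance matrices and to designs of any rank.
We also give short proofs of the accompanying theorems on linear sufficiency, linear completeness, and residual sums of squares.
\end{abstract}

\section{Introduction}\label{sec:1}
Let an observation $\y\in\mathbb{R}^n$ follow the general linear model
\begin{align}\label{glm}
\y=\X\be+\bs{u},\quad \E[\bs{u}]=\zero,\quad \mathrm{Cov}(\bs{u})=\sigma^2\Om,
\end{align}
with unknown $\be\in\mathbb{R}^k$ and $\sigma^2>0$.
We write $\MS^+(m)$ for the positive definite and $\MS^N(m)$ for the positive semidefinite matrices of order $m$, and $\MC(\cdot)$ and $\MN(\cdot)$ for column and null spaces.
Unless stated otherwise, the design $\X\in\mathbb{R}^{n\times k}$ has rank $k<n$, and $\Om\in\MS^+(n)$.
We fix a matrix $\Z\in\mathbb{R}^{n\times(n-k)}$ whose columns form a basis of $\MC(\X)^\perp$.

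Suppose that a prior distribution has moments $\E[\sigma^2]=\gamma>0$ and $\E[\be\be^\top]=\gamma\K$, where $\K\in\MS^N(k)$.
Averaging the mean squared error matrix of a linear estimator $\bL\y$ over the prior gives the Bayes risk matrix
\begin{align}\label{brm}
\BRM(\bL\y)=\gamma\{\bL\Om\bL^\top+(\bL\X-\I_k)\K(\bL\X-\I_k)^\top\}.
\end{align}
Its minimizer in the L\"owner order is the Bayes linear estimator (BLE)
\begin{align}\label{ble}
\BL(\Om,\K)=\K\X^\top(\Om+\X\K\X^\top)^{-1}\y;
\end{align}
see \cite{H69}, \cite{R76}, and \cite{L78} for background.
When $\Om$ is not fully known, one would like to know whether it can be replaced by the identity, in the sense that
\begin{align}\label{eq}
\BL(\Om,\K_1)\equiv\BL(\I_n,\K_2)
\end{align}
for given $\K_1,\K_2\in\MS^N(k)$.
The sign $\equiv$ denotes equality at every $\y\in\mathbb{R}^n$.

Questions of this kind were first asked about ordinary and generalized least squares.
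\cite{R67} showed that these two estimators are identical exactly when
\begin{align}\label{rao}
\Om=\X\Ga\X^\top+\Z\De\Z^\top\quad\text{for some }\Ga\in\MS^+(k),\ \De\in\MS^+(n-k),
\end{align}
and \cite{K68} gave the coordinate-free condition $\MC(\Om\X)=\MC(\X)$.
General ridge estimators were treated by \cite{TK20}, \cite{MT25}, and \cite{M26}, and best linear unbiased predictors in mixed models by \cite{HP11}.
For BLEs, the central theorem of \citet[Theorem~4.2]{M25} states that \eqref{eq} is equivalent to
\begin{align}\label{crit}
\Om\X\K_2=\X\K_1,
\end{align}
and also to two equations for the blocks of $\Om$.
The proof there passes from estimates to fitted values, converts the two hat matrices into residual matrices, clears two inverses, and cancels $\X$ using its full rank.
It is the simplest earlier proof known to us that allows singular $\K_1$ and $\K_2$.

Our purpose is to prove this theorem without those steps.
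We describe each estimator by the pairs (residual, estimate) that it produces.
In these coordinates the term $\X\K\X^\top$ and the inverse in \eqref{ble} disappear, and \eqref{crit} can be read off.
The description, recalled in Section~\ref{sec:2}, is classical.
It is a form of the mixed model equations \citep[see][]{H76}, and its auxiliary vector is the dual variable of ridge regression \citep{SGV98}.
Our contribution is its use in the proofs below.

The main proof is in Section~\ref{sec:4.1} and depends only on Section~\ref{sec:2}.
Section~\ref{sec:4.2} applies the method to singular models and to general ridge estimators.
Since \cite{M25} lists four further theorems as main results, we prove those as well.
Section~\ref{sec:3} treats linear sufficiency and completeness, Section~\ref{sec:5} treats equality at a given observation, and Section~\ref{sec:6} treats residual sums of squares.
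Section~\ref{sec:7} concludes.

\section{Preliminaries}\label{sec:2}
This section restates the definition of the BLE and fixes the block notation.

\begin{lem}\label{lem}
Let $\Ph\in\MS^+(n)$, $\K\in\MS^N(k)$, and $\y\in\mathbb{R}^n$.
A vector $\bb\in\mathbb{R}^k$ equals $\BL(\Ph,\K)$ if and only if
\begin{align}\label{pair}
\y-\X\bb=\Ph\bv,\qquad \bb=\K\X^\top\bv
\end{align}
for some $\bv\in\mathbb{R}^n$.
In that case $\bv=(\Ph+\X\K\X^\top)^{-1}\y$.
\end{lem}
\begin{proof}
Given the second equation, the first reads $\y=(\Ph+\X\K\X^\top)\bv$.
So \eqref{pair} is the definition \eqref{ble}.
\end{proof}

Solving the first equation of \eqref{pair} for $\bv$, we may also state the lemma as
\begin{align}\label{fix}
\bb=\BL(\Ph,\K)\quad\Leftrightarrow\quad \bb=\K\X^\top\Ph^{-1}(\y-\X\bb).
\end{align}

Since $(\X\ \ \Z)$ is nonsingular, the equation
\begin{align}\label{block}
\Om=\begin{pmatrix}\X&\Z\end{pmatrix}
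\begin{pmatrix}\Ga&\bXi\\ \bXi^\top&\De\end{pmatrix}
\begin{pmatrix}\X^\top\\ \Z^\top\end{pmatrix}
\end{align}
defines $\Ga$, $\bXi$, and $\De$ uniquely.
The middle factor is congruent to $\Om$, so $\Ga\in\MS^+(k)$ and $\De\in\MS^+(n-k)$.

\section{Linear sufficiency and completeness of the estimator}\label{sec:3}
In this section we prove Theorem~3.3 of \cite{M25} directly from the definitions of \cite{D83}, without their column space characterizations.
By the Gauss--Markov theorem, the unique best linear unbiased estimator of $\X\be$ in \eqref{glm} is $\X\bG\y$, where $\bG=(\X^\top\Om^{-1}\X)^{-1}\X^\top\Om^{-1}$.

\begin{defn}
A statistic $\bF\y$ is \emph{linearly sufficient} if some $\bL\bF\y$ is the best linear unbiased estimator of $\X\be$.
It is \emph{linearly complete} if every $\bL\bF\y$ that has mean zero for all $\be$ vanishes almost surely.
\end{defn}

\begin{thm}
For every $\K\in\MS^N(k)$, the estimator $\BL(\Om,\K)$ is linearly complete.
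It is linearly sufficient if and only if $\K$ is nonsingular.
\end{thm}
\begin{proof}
Write $\BL(\Om,\K)=\bF\y$, and note from \eqref{ble} that $\rk(\bF)=\rk(\K)$.
By \eqref{fix} with $\bb=\zero$, the matrix $\bF$ annihilates $\MN(\X^\top\Om^{-1})$.
This space contains $\y-\X\bG\y$ for every $\y$, so
\[
\bF=\bF\X\bG.
\]
Hence $\bL\bF\X=\zero$ implies $\bL\bF=\zero$, which proves completeness.
If $\K$ is nonsingular, the display forces $\rk(\bF\X)=k$, and then $\X\bG=\X(\bF\X)^{-1}\bF$.
If $\K$ is singular, then $\rk(\bL\bF)<k=\rk(\X\bG)$ for every $\bL$.
\end{proof}

\section{Identical equality of the two estimators}\label{sec:4}
\subsection{Main theorem}\label{sec:4.1}
We now prove Theorem~4.2 of \cite{M25} under its original hypotheses.

\begin{thm}\label{main}
For $\K_1,\K_2\in\MS^N(k)$, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $\BL(\Om,\K_1)\equiv\BL(\I_n,\K_2)$;
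\item[\textup{(ii)}] $\Om\X\K_2=\X\K_1$;
\item[\textup{(iii)}] $\K_2\X^\top\X\Ga=\K_1$ and $\K_2\X^\top\X\bXi=\zero$, with $\Ga$ and $\bXi$ as in \eqref{block}.
\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{pair}, the first estimate is $\bb=\K_1\X^\top\bv$ and its residual is $\y-\X\bb=\Om\bv$.
By \eqref{fix}, this $\bb$ is also the second estimate if and only if $\bb=\K_2\X^\top(\y-\X\bb)$, that is,
\begin{align}\label{key}
\K_1\X^\top\bv=\K_2\X^\top\Om\bv.
\end{align}
As $\y$ runs through $\mathbb{R}^n$, so does $\bv$.
Thus (i) is equivalent to $\K_1\X^\top=\K_2\X^\top\Om$, which is the transpose of (ii).

By \eqref{block} and $\X^\top\Z=\zero$, the last equation reads
\[
\K_1\X^\top=(\K_2\X^\top\X\Ga)\X^\top+(\K_2\X^\top\X\bXi)\Z^\top.
\]
This is (iii), because the rows of $\X^\top$ and $\Z^\top$ together are linearly independent.
\end{proof}

\begin{rem}\label{geom}
Geometrically, the map $(\y,\bb)\mapsto(\y-\X\bb,\bb)$ is a bijection of $\mathbb{R}^{n+k}$ that does not depend on $\Ph$ or $\K$.
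By Lemma~\ref{lem}, it carries the graphs of the two estimators onto
\[
\MC\begin{pmatrix}\Om\\ \K_1\X^\top\end{pmatrix}
\quad\text{and}\quad
\MC\begin{pmatrix}\I_n\\ \K_2\X^\top\end{pmatrix}.
\]
Condition (ii) says that these subspaces are the same.
This explains why the criterion is linear in $(\K_1,\K_2)$ although the estimators are not.
\end{rem}

\begin{rem}
The proof of (i) $\Leftrightarrow$ (ii) does not use the rank of $\X$, whereas the reduction to fitted values does.
For example, let $n=3$, $k=2$, and $\Om=\I_3$, and let $\X$ have $(1,1)$ entry one and all other entries zero.
Take $\K_1=\I_2$, and let every entry of $\K_2$ be one.
The estimates are $(y_1/2,\,0)^\top$ and $(y_1/2,\,y_1/2)^\top$.
They differ when $y_1\neq0$, although their fitted values always agree.
\end{rem}

\subsection{Applications of the method}\label{sec:4.2}
\cite{M25} closes by asking about singular $\Om$ and rank-deficient $\X$.
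A minimizer of \eqref{brm} need not be unique when $\Om$ is singular, but the bijection of Remark~\ref{geom} still applies.
Column space criteria of the following type are known for best linear unbiased predictors \citep{HP11}.
Since a BLE is formally such a predictor in a model without fixed effects, we claim no novelty for the statement.

\begin{prop}\label{sing}
Let $\X\in\mathbb{R}^{n\times k}$ be arbitrary.
For $i=1,2$, let $\Om_i\in\MS^N(n)$ and $\K_i\in\MS^N(k)$, and let $\ML_i$ be the set of matrices $\bL$ minimizing \eqref{brm} for $(\Om_i,\K_i)$.
Then $\ML_2\subseteq\ML_1$ if and only if
\begin{align}\label{incl}
\MC\begin{pmatrix}\Om_1\\ \K_1\X^\top\end{pmatrix}
\subseteq
\MC\begin{pmatrix}\Om_2\\ \K_2\X^\top\end{pmatrix}.
\end{align}
In particular, $\BL(\I_n,\K_2)$ is optimal for $(\Om_1,\K_1)$ if and only if $\Om_1\X\K_2=\X\K_1$.
\end{prop}
\begin{proof}
Omit the index for the moment, and put $\bT=\Om+\X\K\X^\top$.
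If $\bT\bv=\zero$, then $\bv^\top\X\K\X^\top\bv=0$ and so $\K\X^\top\bv=\zero$.
Hence $\bL_*\bT=\K\X^\top$ has a solution $\bL_*$, and expanding \eqref{brm} gives
\[
\BRM(\bL\y)-\BRM(\bL_*\y)=\gamma(\bL-\bL_*)\bT(\bL-\bL_*)^\top.
\]
Thus $\ML=\{\bL:\bL\bT=\K\X^\top\}$.
These are the matrices whose graphs contain
\[
\MG=\{(\bT\bv,\K\X^\top\bv):\bv\in\mathbb{R}^n\}.
\]
Their values on a complement of $\MC(\bT)$ are unrestricted, so $\MG$ is the intersection of their graphs.
It follows that $\ML_2\subseteq\ML_1$ if and only if $\MG_1\subseteq\MG_2$.
The bijection $(\y,\bb)\mapsto(\y-\X\bb,\bb)$ turns this inclusion into \eqref{incl}.
For $\Om_2=\I_n$, the right side of \eqref{incl} is the graph of $\K_2\X^\top$, and the inclusion becomes $\K_1\X^\top=\K_2\X^\top\Om_1$.
\end{proof}

From here on, we again assume that $\rk(\X)=k$ and $\Om\in\MS^+(n)$.

\begin{exam}[\textbf{General ridge estimators}]
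For $\K\in\MS^N(k)$, the general ridge estimate $\GR(\Ph,\K)=(\X^\top\Ph^{-1}\X+\K)^{-1}\X^\top\Ph^{-1}\y$ is the unique solution $\bb$ of $\X^\top\Ph^{-1}(\y-\X\bb)=\K\bb$.
The same bijection therefore shows that $\GR(\Om,\K_1)\equiv\GR(\I_n,\K_2)$ if and only if
\[
\MN\begin{pmatrix}\X^\top\Om^{-1}&-\K_1\end{pmatrix}
=\MN\begin{pmatrix}\X^\top&-\K_2\end{pmatrix}.
\]
Both matrices have rank $k$, so this holds exactly when the rows of the first are linear combinations of the rows of the second.
Equivalently, $\X=\Om\X\bs{H}$ and $\K_1=\K_2\bs{H}$ for some $\bs{H}\in\mathbb{R}^{k\times k}$.
This is Theorem~3.1 of \cite{MT25}, and the case $\K_1=\K_2=\zero$ is the condition of \cite{K68}.
\end{exam}

\section{Set of observations at which the two estimators agree}\label{sec:5}
Equation \eqref{key} was obtained for each $\y$ separately, so equality at a given observation needs no second derivation.
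The next result contains Theorem~5.2 of \cite{M25}, which assumes \eqref{rao}, and gives the exact condition for the decomposition in that theorem.

\begin{thm}
For $\K_1,\K_2\in\MS^N(k)$, put $\bA=(\K_2\X^\top\Om-\K_1\X^\top)(\Om+\X\K_1\X^\top)^{-1}$.
Then $\BL(\Om,\K_1)=\BL(\I_n,\K_2)$ at $\y$ if and only if $\y\in\MN(\bA)$.
The decomposition
\begin{align}\label{split}
\MN(\bA)=\{\MC(\X)\cap\MN(\bA)\}\oplus\MC(\X)^\perp
\end{align}
holds if and only if $\K_1\X^\top\Om^{-1}\Z=\zero$.
In particular, it holds under \eqref{rao}.
\end{thm}
\begin{proof}
The first assertion is \eqref{key}.
Since $\mathbb{R}^n=\MC(\X)\oplus\MC(\Z)$, the decomposition \eqref{split} holds exactly when $\MC(\Z)\subseteq\MN(\bA)$.
By \eqref{fix} with $\bb=\zero$, the second estimator vanishes on $\MC(\Z)$, and the first does so if and only if $\K_1\X^\top\Om^{-1}\Z=\zero$.
Under \eqref{rao}, we have $\Om\Z=\Z\De\Z^\top\Z$, and hence $\X^\top\Om^{-1}\Z=\X^\top\Z(\De\Z^\top\Z)^{-1}=\zero$.
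\end{proof}

\section{Equality of the residual sums of squares}\label{sec:6}
For $\bb=\BL(\Ph,\K)$, let $RSS(\Ph,\K)=(\y-\X\bb)^\top\Ph^{-1}(\y-\X\bb)$.
This section concerns the identity
\begin{align}\label{rss}
RSS(\Om,\K_1)\equiv RSS(\I_n,\K_2).
\end{align}
We first prove Theorem~6.1 of \cite{M25}.
As in that paper, we compare the inverses of the matrices of the two quadratic forms.
A single multiplication by $\Z$ then determines the shape of $\Om$, so neither the three block expansions nor the partitioned inverse of $\Om$ is needed.

\begin{thm}
For $\K_1,\K_2\in\MS^N(k)$, the identity \eqref{rss} holds if and only if some $\Ga\in\MS^+(k)$ satisfies
\begin{align}
&\Om=\X\Ga\X^\top+\Z(\Z^\top\Z)^{-1}\Z^\top,\label{r1}\\
&(\Ga+\K_1)\Ga^{-1}(\Ga+\K_1)=(\Ga_0+\K_2)\Ga_0^{-1}(\Ga_0+\K_2),\label{r2}
\end{align}
where $\Ga_0=(\X^\top\X)^{-1}$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem}, $RSS(\Ph,\K)=\bv^\top\Ph\bv=\y^\top\bM(\Ph,\K)^{-1}\y$ with the symmetric matrix
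\begin{align*}
\bM(\Ph,\K)&=(\Ph+\X\K\X^\top)\Ph^{-1}(\Ph+\X\K\X^\top)\\
&=\Ph+\X(2\K+\K\X^\top\Ph^{-1}\X\K)\X^\top.
\end{align*}
So \eqref{rss} means $\bM(\Om,\K_1)=\bM(\I_n,\K_2)$.
Multiplying this on the right by $\Z$ gives $\Om\Z=\Z$, which by \eqref{block} reads $(\X\bXi+\Z\De)\Z^\top\Z=\Z$.
Hence $\bXi=\zero$ and $\De=(\Z^\top\Z)^{-1}$, and \eqref{r1} is necessary.

Now assume \eqref{r1}.
Multiplying $\Om\X=\X\Ga\X^\top\X$ on the left by $\X^\top\Om^{-1}$ shows that $\X^\top\Om^{-1}\X=\Ga^{-1}$.
Therefore
\[
\bM(\Om,\K_1)=\X(\Ga+\K_1)\Ga^{-1}(\Ga+\K_1)\X^\top+\Z(\Z^\top\Z)^{-1}\Z^\top.
\]
The matrix $\I_n$ has the form \eqref{r1} with $\Ga_0$ in place of $\Ga$, so the same formula with $(\Ga_0,\K_2)$ gives $\bM(\I_n,\K_2)$.
As $\X$ has full column rank, the two matrices agree exactly when \eqref{r2} holds.
\end{proof}

For completeness we add Theorem~6.3 of \cite{M25}, with essentially its original argument.

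\begin{thm}
For $\K_1,\K_2\in\MS^N(k)$, the identities \eqref{eq} and \eqref{rss} both hold if and only if $\Om=\I_n$ and $\K_1=\K_2$.
\end{thm}
\begin{proof}
Under \eqref{eq}, the two estimators have the common residual $\Om\bv$.
Then \eqref{rss} gives $\bv^\top\Om\bv=\bv^\top\Om^2\bv$ for all $\bv$, so $\Om=\I_n$.
Theorem~\ref{main} now yields $\X\K_1=\X\K_2$, and hence $\K_1=\K_2$.
The converse is immediate.
\end{proof}

\section{Concluding remarks}\label{sec:7}
We have proved the equality criterion of \cite{M25} by substituting one estimate into the residual equation of the other.
That substitution handles both directions of the criterion and also equality at a single observation, with no assumption on the rank of the design.
In its geometric form, it covers singular covariance matrices and general ridge estimators.

Our treatment of linear sufficiency and of residual sums of squares uses $\Om^{-1}$ and the full rank of $\X$.
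We have not extended those results to singular models.

\end{document}
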